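# A Sharp Barrier for Eigenpair-Wise Parallel Correction at Multiple Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parallel augmented subspace method of Xu, Xie and Zhang solves an eigenvalue problem on an initial mesh and then lets identical processes correct one eigenpair each, without communication. We ask whether any correction step makes this design reliable when an eigenvalue of multiplicity $r$ on the initial mesh splits into simple eigenvalues on the finest mesh. A process may do unlimited work, but it sees only its own starting vector and does not use its rank. A correction that succeeds for every orthonormal starting basis exists for $r=2$ and, by the Kochen–Specker theorem, for no $r\ge3$. For a uniformly random starting basis, we prove that the largest expected number of recovered eigenpairs is
$$(1-e^{-1})r+e^{-1}\log^2r+O(\log^{3/2}r),$$
and that the largest probability of recovering all of them is $r!\,r^{-r}\exp(O(\log^4r))$. To leading order, no correction is better than blind guessing. For every $r$, the splitting occurs on arbitrarily fine initial meshes of the square, for a suitable smooth coefficient close to the identity.

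## 1 Introduction

Orthogonalization limits the scalability of eigensolvers when many eigenpairs are required. Building on multilevel correction [18], Xu, Xie and Zhang [23] proposed to confine it to an initial mesh. The eigenfunctions computed there are handed to different processes. Each process improves its own function by solving boundary value problems and small eigenvalue problems, and it always keeps the Ritz vector that overlaps most with its current approximation.

The analysis in [23] and its sharper version in [8] assume a spectral gap. Under that assumption, the outputs are nearly orthogonal because they approximate different eigenfunctions [23, Remark 3.2]. The method is also applied to clusters in [23, Section 5.4]. Other treatments of multiple and clustered eigenvalues can be found in [7, 16, 17, 22]. The usual remedy is to solve a projected problem for the whole cluster, which couples the processes again.

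This paper asks whether the gap assumption belongs to the particular correction step or to the parallel design itself. The starting vectors are exactly orthogonal, so one may hope that a better correction could use this to steer them to different eigenfunctions. We test this hope when an $r$-fold eigenvalue of the initial mesh splits into simple ones. We allow every correction map that is the same on all processes, and obtain the following answers.

1. For $r=2$ some map succeeds for every starting basis. For $r\ge3$ none does (Theorem 3.1).
2. For a uniformly random starting basis, the best map recovers $(1-e^{-1})r+e^{-1}\log^2r+O(\log^{3/2}r)$ eigenpairs on average. A largest-overlap rule attains this value (Theorem 3.2).
3. For such a basis, the best probability of recovering all $r$ eigenpairs is that of independent guesses, up to a factor $\exp(O(\log^4r))$ (Theorem 4.1).

The first answer comes from observing that a successful correction would be a noncontextual hidden variable model. Such models exist in dimension two [4] and in no higher dimension [13].

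The other two answers are sharp theorems on the colors that a random orthonormal basis sees in an arbitrary Borel coloring of the sphere. They appear to be new in that form as well. Finite Kochen–Specker configurations give constant lower bounds on error rates [14], and the fraction of correctly colored bases has been computed for particular colorings in low dimensions [5, 11]. Goldstein, Lebowitz, Tumulka and Zanghì [10] proved that a random basis is equidistributed. Their additive estimate does not decide whether a set of measure $1/r$ is hit.

The closest tools are those of Klartag and Regev [12], who combined spherical harmonics with hypercontractivity to sample sets by random subspaces. Zakharov [24] used similar methods for sets that contain no orthonormal basis. We follow this approach in Section 3. In Section 4 we combine a theorem of [12] with an entropy argument in the spirit of Radhakrishnan [21].

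The paper is organized as follows. Section 2 describes the discretization and the class of schemes. Section 3 determines the number of recovered eigenpairs, and Section 4 estimates the probability of complete recovery. Section 5 gives three analytic examples, and Section 6 contains concluding remarks.

## 2 Finite element method and eigenpair-wise schemes

Throughout, logarithms are natural. The letters $c,C$ and the constants in $O(\cdot)$ are absolute, except in Section 5.1.

Let $\Omega$ be a polygonal or polyhedral domain, $\mathcal A$ a symmetric, uniformly positive definite coefficient, and $V=H_0^1(\Omega)$. We consider the problem
$$a(u,v):=\int_\Omega\mathcal A\nabla u\cdot\nabla v=\lambda\int_\Omega uv=:\lambda\, b(u,v)\qquad\forall v\in V. \tag{2.1}$$
As in [23], let $V_H\subseteq V_{h_1}\subset\dots\subset V_{h_n}$ be nested linear finite element spaces. The eigenpairs on $V_h$ are $(\bar\lambda_{j,h},\bar u_{j,h})$, with increasing eigenvalues and $a$-orthonormal eigenfunctions. We study the following situation.

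**Assumption 2.1.** On the initial space, $\bar\lambda_{k+1,h_1}=\dots=\bar\lambda_{k+r,h_1}$ has multiplicity $r\ge2$, with eigenspace $X$. On the finest space, $\bar\lambda_{k+1,h_n},\dots,\bar\lambda_{k+r,h_n}$ are simple.

We write $\bar u_j=\bar u_{k+j,h_n}$ for $1\le j\le r$ and identify $(X,a)$ with $\mathbb R^r$.

> **Algorithm 1 (Eigenpair-wise scheme).**
> 1. Compute an orthonormal basis $w_1,\dots,w_r$ of $X$ and send $w_i$ to the process $P_i$.
> 2. The process $P_i$ returns $\Phi(w_i)$.

Here $\Phi$ is a Borel map from the unit sphere of $X$ to $V_{h_n}$. It may depend in any way on $\mathcal A$, on all the meshes, and even on the exact solutions. Algorithm 2 of [23] has this form for every coarse space, linear solver and number of corrections. The starting eigenvalue, which it also sends, is the same for all $r$ processes.

We say that an output $v$ *recovers* $\bar u_j$ if
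$$a(v,\bar u_j)^2>\tfrac12\,a(v,v).$$
This weak requirement ensures that an output recovers at most one $\bar u_j$.

The problem (2.1) does not determine the basis in Step 1. In all probabilistic statements we take this basis uniformly at random. Let $\mathcal N_r$ be the supremum over $\Phi$ of the expected number of recovered eigenfunctions. Let $\mathcal S_r$ be the supremum of the probability that all $r$ are recovered.

A *coloring* is a Borel map $\kappa:S^{r-1}\to\{1,\dots,r\}$. We denote by $N_\kappa$ the number of distinct values among $\kappa(w_1),\dots,\kappa(w_r)$.

**Lemma 2.1.** *We have $\mathcal N_r=\sup_\kappa\mathbb EN_\kappa$ and $\mathcal S_r=\sup_\kappa\mathbb P(N_\kappa=r)$. These values do not change if the processes may use shared or private random seeds, independent of the basis, with the private seeds independent and identically distributed.*

*Proof.* Given $\Phi$, put $\kappa(x)=j$ if $\Phi(x)$ recovers $\bar u_j$, and $\kappa(x)=1$ if it recovers none. At most $N_\kappa$ eigenfunctions are then recovered. Conversely, $\Phi(x)=\bar u_{\kappa(x)}$ recovers exactly $N_\kappa$.

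A shared seed is removed by conditioning on it. For private seeds, partition the sphere into finitely many Borel cells of diameter less than $1$, and attach an independent seed to each cell. Orthonormal vectors lie in different cells. Using the seed of the cell in place of the private seed therefore preserves the joint law of the outputs, and this family of seeds is a shared seed. ∎

In particular, let each process return a uniformly random $\bar u_j$ and ignore its input. This *blind guessing* shows that
$$\mathcal N_r\ge r\big(1-(1-1/r)^r\big)=(1-e^{-1})r+O(1),\qquad\mathcal S_r\ge r!/r^r. \tag{2.2}$$

For a subspace $L\ne\{0\}$, let $\sigma_L$ be the uniform probability measure on its unit sphere, and put $\sigma=\sigma_X$. We use three known results.

**Lemma 2.2** ([13, 20]; for the count see [14]). *There are 40 orthonormal bases of $\mathbb R^3$ such that no set of unit vectors contains exactly one vector from each of them.*

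**Lemma 2.3** ([3, 19]). *The inequality $\|Y\|_4\le3^{d/2}\|Y\|_2$ holds for spherical harmonics of degree $d$, and for polynomials of degree at most $d$ in independent standard Gaussian variables.*

**Lemma 2.4** ([12, Theorem 5.1]). *Let $L$ have dimension $m\ge3$, let $A$ be a Borel set with $\sigma_L(A)>0$, and let $w$ have law $\sigma_L$. Then, for $0<t<1$,*
$$\mathbb P\Big(\Big|\frac{\sigma_{L\cap w^\perp}(A)}{\sigma_L(A)}-1\Big|\ge t\Big)\le C\exp\Big(-\frac{c\,mt}{\log(2/\sigma_L(A))}\Big).$$

## 3 Number of recovered eigenpairs

### 3.1 The threshold between two and three

We first decide when a perfect scheme exists. For this question, measurability is not needed and the eigenvalue need not split completely.

**Theorem 3.1.** *Let $X$ be as in Assumption 2.1, but suppose only that $\bar\lambda_{k+1,h_n},\dots,\bar\lambda_{k+r,h_n}$ are not all equal. A map $\Phi$ that sends every orthonormal basis of $X$ to a basis of $\operatorname{span}\{\bar u_1,\dots,\bar u_r\}$ consisting of eigenfunctions exists if and only if $r=2$. Moreover, $\mathcal S_r\le39/40$ for all $r\ge3$.*

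*Proof.* For $r=2$, write $x=(\cos\theta,\sin\theta)$. Return $\bar u_1$ if $\theta\in[-\pi/4,\pi/4)$ modulo $\pi$, and $\bar u_2$ otherwise. Orthogonal vectors then receive different outputs.

Let $r\ge3$ and suppose that $\Phi$ exists. Put $\chi(x)=1$ if $\Phi(x)$ belongs to the eigenvalue $\bar\lambda_{k+1,h_n}$, and $\chi(x)=0$ otherwise. The sum of $\chi$ over an orthonormal basis is a constant strictly between $0$ and $r$. Fix one basis and choose three of its vectors on which $\chi$ takes both values. Keeping the other vectors fixed, we see that $\chi$ has the same sum, $1$ or $2$, over all orthonormal bases of the span of these three. Thus $\chi$ or $1-\chi$ contradicts Lemma 2.2.

For the last assertion, condition on $w_4,\dots,w_r$ and choose a color that none of them has. If $N_\kappa=r$, exactly one of $w_1,w_2,w_3$ has this color. Place the 40 bases of Lemma 2.2 in $\{w_4,\dots,w_r\}^\perp$ and apply a uniformly random orthogonal map of that space. Each basis then has the conditional law of $(w_1,w_2,w_3)$, and at least one of them always fails the requirement. Hence the conditional probability of failure is at least $1/40$. ∎

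### 3.2 The probability of missing one color

Let $r\ge3$, and let $A\subset S^{r-1}$ be a Borel set of measure $p=\sigma(A)>0$. Write $f=1_A=\sum_{d\ge0}f_d$ for the expansion of its indicator in spherical harmonics.

**Lemma 3.1.** *With $\ell=\log(1/p)$, we have*
$$\|f_2\|_2\le\sqrt{2(1+2/r)}\;p\,(\ell+\sqrt\ell),\qquad\|f_4\|_2\le9p^{3/4}. \tag{3.1}$$

*Proof.* We may assume $p<1$. Every harmonic of degree two is a multiple of $Y(x)=r\,x^TMx$, where $M$ is symmetric and traceless with Frobenius norm $\|M\|_F=1$. We have $\|Y\|_2^2=2r/(r+2)$.

If $g$ is a standard Gaussian vector and $x=g/|g|$, then $Y(x)=\mathbb E[g^TMg\mid x]$. Let $\mu_i$ be the eigenvalues of $M$. Jensen's inequality and the computation of Laurent and Massart [15] give, for $0<\theta<1/2$,
$$\log\mathbb Ee^{\theta Y}\le\sum_i\Big(-\tfrac12\log(1-2\theta\mu_i)-\theta\mu_i\Big)\le\frac{\theta^2}{1-2\theta}.$$
Also $p\exp(\theta\,\mathbb E[Y\mid A])\le\mathbb Ee^{\theta Y}$. The choice $1/\theta=2+\ell^{-1/2}$ yields $\langle f,Y\rangle\le2p(\ell+\sqrt\ell)$, which proves the first bound.

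The second bound follows from Lemma 2.3, since $\|f_4\|_2^2=\langle f,f_4\rangle\le p^{3/4}\|f_4\|_4\le9p^{3/4}\|f_4\|_2$. ∎

For a subspace $L$, define
$$\Delta(L)=\sigma_L(A)-p,\qquad\Delta'(L)=\int f_2\,d\sigma_L,\qquad\Delta''=\Delta-\Delta'.$$
A subscript $m$ means that $L$ is a uniformly random subspace of dimension $m$.

**Lemma 3.2.** *For $1\le m\le r$,*
$$\|\Delta'_m\|_4\le\frac{C\|f_2\|_2}{\sqrt m},\qquad\|\Delta''_m\|_2^2\le\frac{3\|f_4\|_2^2}{m^2}+\frac{15p}{m^3}. \tag{3.2}$$
*Furthermore,*
$$\mathbb E\big[(f(w_1)-p)(f(w_2)-p)\big]=-\frac{\|f_2\|_2^2}{r-1}+O\Big(\frac p{r^2}\Big). \tag{3.3}$$

*Proof.* Let $G_d$ be the Gegenbauer polynomial of $S^{r-1}$ with $G_d(1)=1$. For a pair $(x,y)$ of unit vectors with orthogonally invariant law, the Funk–Hecke formula gives
$$\mathbb E[F(x)F(y)]=\sum_d\mathbb E[G_d(x\cdot y)]\,\|F_d\|_2^2,\qquad F\in L^2(\sigma). \tag{3.4}$$
The polynomials of odd degree are odd, and
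$$G_{2j}(t)=G_{2j}(0)\;{}_2F_1\big(-j,\,j+\tfrac r2-1;\,\tfrac12;\,t^2\big),\qquad G_{2j}(0)=(-1)^j\prod_{i=0}^{j-1}\frac{2i+1}{r-1+2i}.$$
Taking $(x,y)=(w_1,w_2)$ and $F=f-p$ proves (3.3).

Next, let $x,y$ be conditionally independent with law $\sigma_L$. Their inner product is symmetric, and its moment of order $2i$ is $(1/2)_i/(m/2)_i$. The Chu–Vandermonde identity gives
$$\mathbb E\,G_{2j}(x\cdot y)=\prod_{i=0}^{j-1}\frac{(2i+1)(r-m+2i)}{(m+2i)(r-1+2i)}\le\prod_{i=0}^{j-1}\frac{2i+1}{m+2i}.$$
This is at most $3/m^2$ for $j=2$ and at most $15/m^3$ for $j\ge3$. Applying (3.4) to $F=f-p-f_2$ proves the second bound in (3.2).

Finally, write $f_2(x)=x^TMx$ with $M$ symmetric and traceless, so that $\|M\|_F\le r\|f_2\|_2$. Realize $L$ as the span of independent standard Gaussian vectors $g_1,\dots,g_m$. Then
$$\Delta'(L)=\frac1{mr}\,\mathbb E\Big[\sum_{i=1}^mg_i^TMg_i\;\Big|\;L\Big].$$
The sum has mean zero and variance $2m\|M\|_F^2$. Jensen's inequality and Lemma 2.3 give the first bound in (3.2). ∎

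The next estimate shows that, for a small set, orthogonality acts essentially only through the harmonic of degree two.

**Proposition 3.1.** *If $t:=rp\le3$, then*
$$\mathbb P(w_1,\dots,w_r\notin A)=e^{-t}\Big(1-\frac r2\|f_2\|_2^2\Big)+O\Big(\frac{\log r}r\Big). \tag{3.5}$$

*Proof.* We may assume that $r$ is large. By Lemma 3.1, $\|f_2\|_2\le Cr^{-1}\log r$ and $\|f_4\|_2\le Cr^{-3/4}$. Hence (3.2) gives
$$\Sigma':=\sum_{m=1}^r\|\Delta'_m\|_4\le\frac{C\log r}{\sqrt r},\qquad\Sigma'':=\sum_{m=1}^r\|\Delta''_m\|_2\le\frac C{\sqrt r}. \tag{3.6}$$

Put
$$q=1-p,\qquad\xi_i=f(w_i)-p,\qquad Z_l=\prod_{i\le l}(1-f(w_i)),\qquad R_l=Z_l-q^l.$$
Then $R_0=0$ and $|R_l|\le1$. From $Z_l=qZ_{l-1}-Z_{l-1}\xi_l$ we obtain
$$R_l=-\sum_{i=1}^lq^{l-i}Z_{i-1}\xi_i. \tag{3.7}$$
Using (3.7) twice, with $Z_{i-1}=q^{i-1}+R_{i-1}$, gives the identity
$$Z_r=q^r-q^{r-1}\sum_i\xi_i+q^{r-2}\sum_{i<j}\xi_i\xi_j+\sum_{i<j}q^{r-i-1}R_{i-1}\xi_i\xi_j. \tag{3.8}$$
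By (3.3), the first three terms have total expectation $q^r-\frac r2q^{r-2}\|f_2\|_2^2+O(p)$. This agrees with the right side of (3.5). It remains to estimate the last sum.

Let $L_{i,j}=\operatorname{span}\{w_i,\dots,w_j\}$ and $\bar R_l=\mathbb E[R_l\mid L_{1,l}]$, with $\bar R_0=0$. Given $w_1,\dots,w_{i-1}$ and $L_{1,l}$, the vector $w_i$ is uniform on the sphere of $L_{i,l}$. Thus (3.7) implies
$$\bar R_l=-\sum_{i=1}^lq^{l-i}\,\mathbb E\big[Z_{i-1}\Delta(L_{i,l})\mid L_{1,l}\big],\qquad\text{so that}\qquad\|\bar R_l\|_2\le\Sigma'+\Sigma''.$$

Given the three subspaces $L_{1,i-1}$, $L_{i,j-1}$ and $L_{j,r}$, the corresponding blocks of vectors are independent uniform bases of these subspaces. Therefore
$$\mathbb E[R_{i-1}\xi_i\xi_j]=\mathbb E\big[\bar R_{i-1}\,\Delta(L_{i,j-1})\,\Delta(L_{j,r})\big].$$
Split both factors as $\Delta=\Delta'+\Delta''$. For the term with two factors $\Delta'$, use Hölder's inequality with exponents $2,4,4$. For the other three terms, use $|\bar R_{i-1}|\le1$ and the Cauchy–Schwarz inequality. The dimensions $(j-i,\,r-j+1)$ determine $(i,j)$, so
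$$\sum_{i<j}\big|\mathbb E[R_{i-1}\xi_i\xi_j]\big|\le(\Sigma'+\Sigma'')(\Sigma')^2+2\Sigma'\Sigma''+(\Sigma'')^2.$$
By (3.6), the right side is $O(r^{-1}\log r)$. ∎

### 3.3 The optimal scheme

Fix an orthonormal basis $\phi_1,\dots,\phi_r$ of $X$, for instance one close to $\bar u_1,\dots,\bar u_r$. The *largest-overlap rule* returns $\bar u_j$ for the first $j$ that maximizes $|a(x,\phi_j)|$. It is a one-step idealization of the selection principle in [23].

**Theorem 3.2.** *Under Assumption 2.1, for a uniformly random starting basis,*
$$\mathcal N_r=\Big(1-\frac1e\Big)r+\frac{\log^2r}e+O(\log^{3/2}r). \tag{3.9}$$
*The expected number of eigenfunctions recovered by the largest-overlap rule has the same expansion.*

*Proof.* We may assume that $r$ is large. Let $\kappa$ be any coloring, and put
$$A_j=\kappa^{-1}(j),\qquad t_j=r\sigma(A_j),\qquad\varepsilon=r^{-1}\log^2r.$$
Let $H_j$ be the probability that color $j$ occurs. Then $\sum_jt_j=r$ and $\mathbb EN_\kappa=\sum_jH_j$.

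Suppose that $0<t_j\le3$, and apply Lemma 3.1 to $A=A_j$. Since $p\log(1/p)\le(t_j\log r+1)/r$, we get
$$\frac r2\|f_2\|_2^2\le\varepsilon t_j^2+O(r^{-1}\log^{3/2}r).$$
Proposition 3.1 therefore gives
$$H_j\le1-e^{-t_j}+\varepsilon t_j^2e^{-t_j}+O(r^{-1}\log^{3/2}r).$$
Let $\psi(t)=1+(t-2)/e$ be the tangent to $1-e^{-t}$ at $t=1$. On $[0,3]$ we have
$$1-e^{-t}\le\psi(t)-c(t-1)^2,\qquad t^2e^{-t}\le e^{-1}+|t-1|.$$
As $\varepsilon|t-1|-c(t-1)^2\le C\varepsilon^2$, it follows that
$$H_j\le\psi(t_j)+\varepsilon/e+Cr^{-1}\log^{3/2}r. \tag{3.10}$$
This also holds for $t_j=0$, where $H_j=0$, and for $t_j>3$, where $\psi(t_j)>1$. Since $\sum_j\psi(t_j)=(1-e^{-1})r$, summing (3.10) proves the upper bound.

For the largest-overlap rule, all the sets $A_j$ have measure $1/r$ and are congruent up to null sets. Use coordinates in the basis $\phi_j$, and take $A=A_1$ and $Y=rx_1^2-1$. This harmonic of degree two satisfies $\|Y\|_2^2\le2$. By symmetry and the standard estimate for Gaussian maxima,
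$$r\langle f,Y\rangle=r\,\mathbb E\max_ix_i^2-1=\mathbb E\max_ig_i^2-1\ge2\log r-C\log\log r.$$
Consequently $\frac r2\|f_2\|_2^2\ge r^{-1}(\log^2r-C\log r\log\log r)$. Proposition 3.1 with $t=1$ now gives the matching lower bound. ∎

**Remark 3.1.** By (2.2) and (3.9), the best possible use of the starting vectors gains only about $e^{-1}\log^2r$ eigenpairs over ignoring them. For large $r$, about 37% of the cluster is lost on average. Finer meshes and further correction steps cannot prevent this as long as Assumption 2.1 holds. There is no conflict with the theorems of [23], whose gap hypothesis fails here.

## 4 Probability of complete recovery

We now estimate how often a scheme finds the whole cluster. This event is exponentially rare, so the expansion of Section 3 does not determine its probability. Instead, we condition on the event and bound the relative entropy of the resulting law.

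**Theorem 4.1.** *Under Assumption 2.1, for a uniformly random starting basis,*
$$\frac{r!}{r^r}\le\mathcal S_r\le\frac{r!}{r^r}\exp(C\log^4r). \tag{4.1}$$
*In particular, $\mathcal S_r=e^{-r+O(\log^4r)}$.*

*Proof.* The lower bound is in (2.2). For the upper bound, we may assume that $r$ is large. Fix a coloring $\kappa$ for which $\mathcal E=\{N_\kappa=r\}$ has positive probability, and let $\nu=\mathbb P(\,\cdot\mid\mathcal E)$. The vectors $w_1,\dots,w_r$ are exchangeable under $\nu$.

We reveal the vectors in the order $w_r,\dots,w_1$. Let $\mathcal F_m$ be generated by $w_{m+1},\dots,w_r$, and put
$$L_m=\operatorname{span}\{w_1,\dots,w_m\},\qquad\pi_m(j)=\sigma_{L_m}(\kappa^{-1}(j)).$$
Both are $\mathcal F_m$-measurable. Given $\mathcal F_m$, the law of $w_m$ under $\mathbb P$ is $\sigma_{L_m}$. Denote its law under $\nu$ by $\nu_m$. The chain rule for the relative entropy $\mathrm{KL}$ gives
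$$-\log\mathbb P(\mathcal E)=\mathrm{KL}(\nu\,\|\,\mathbb P)=\sum_{m=1}^rd_m,\qquad d_m=\mathbb E_\nu\,\mathrm{KL}(\nu_m\,\|\,\sigma_{L_m}).$$
With $\eta=r^{-2}$, define, for $m\ge1$ and $m\ge2$ respectively,
$$y_m=\mathbb E_\nu\log\big(r(\pi_m(\kappa(w_m))+\eta)\big),\qquad z_m=\mathbb E_\nu\log\big(r(\pi_{m-1}(\kappa(w_m))+\eta)\big).$$
These numbers lie in $[-\log r,\,2\log r]$.

*Step 1: the entropy of the colors.* Under $\nu$ and given $\mathcal F_m$, the color $\kappa(w_m)$ is uniform on the $m$ unused colors, by exchangeability. Under $\sigma_{L_m}$ its law is $\pi_m$. The data processing inequality yields
$$d_m\ge-\log m-\mathbb E_\nu\log\pi_m(\kappa(w_m))\ge\log(r/m)-y_m.$$
Thus $\rho_m:=d_m-\log(r/m)+y_m$ is nonnegative, and
$$-\log\mathbb P(\mathcal E)=\log\frac{r^r}{r!}+\sum_m\rho_m-\sum_my_m,\qquad d_m\le\rho_m+2\log r. \tag{4.2}$$
It suffices to prove that $\sum_my_m\le\sum_m\rho_m+C\log^4r$.

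*Step 2: a balance inequality.* On $\mathcal E$ every color occurs once, so $\sum_i\pi_m(\kappa(w_i))=1$. By concavity of the logarithm,
$$\sum_{i=1}^r\log\big(r(\pi_m(\kappa(w_i))+\eta)\big)\le r\log(1+1/r)\le1.$$
Permuting the first $m$ vectors, or the last $r-m$, does not change $L_m$. Taking expectations therefore gives
$$m\,y_m+(r-m)\,z_{m+1}\le1,\qquad1\le m\le r,$$
where the second term is absent for $m=r$. Summing over $m$, we find
$$y_1+\sum_{m=2}^r\big((r+1)y_m-(r-m+1)(y_m-z_m)\big)\le r.$$
Hence
$$\sum_{m=1}^ry_m\le1+2\log r+\sum_{m=2}^r(y_m-z_m)_+. \tag{4.3}$$

*Step 3: the effect of removing one vector.* Fix $m\ge3$ and condition on $\mathcal F_m$. Since $L_{m-1}=L_m\cap w_m^\perp$, the quantity
$$\Theta=\max\Big\{\Big(1-\frac{\pi_{m-1}(j)}{\pi_m(j)}\Big)_+\;:\;\pi_m(j)\ge r^{-4}\Big\}\in[0,1]$$
is a function of $w_m$. Lemma 2.4 and a union bound over the colors give
$$\sigma_{L_m}(\Theta\ge t)\le Cr\exp(-c\,mt/\log r),\qquad0<t<1.$$
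For $\tau=cm/(2\log r)$, integration gives $\int e^{\tau\Theta}\,d\sigma_{L_m}\le1+Cr$. The entropy inequality
$$\tau\int\Theta\,d\nu_m\le\mathrm{KL}(\nu_m\,\|\,\sigma_{L_m})+\log\int e^{\tau\Theta}\,d\sigma_{L_m}$$
then shows that
$$\mathbb E_\nu\Theta\le\frac{C\log r}m\,(d_m+\log r). \tag{4.4}$$

For every color $j$, we claim that
$$\log\frac{\pi_m(j)+\eta}{\pi_{m-1}(j)+\eta}\le r^{-2}+6\,\Theta\log r. \tag{4.5}$$
If $\pi_m(j)<r^{-4}$, the left side is at most $r^{-2}$. Otherwise it is at most $\min\{-\log(1-\Theta),\,3\log r\}$. Considering $\Theta\le1/2$ and $\Theta>1/2$ separately proves the claim.

Apply (4.5) with $j=\kappa(w_m)$ and take expectations under $\nu$. By (4.2) and (4.4), there is an absolute constant $C_1\ge3$ such that
$$y_m-z_m\le\frac{C_1\log^2r}m\,(\rho_m+\log r).$$
For $m\ge C_1\log^2r$, the right side is at most $\rho_m+C_1m^{-1}\log^3r$. For the remaining $m\ge2$, we use $y_m-z_m\le3\log r$. Inserting these bounds in (4.3) gives $\sum_my_m\le\sum_m\rho_m+C\log^4r$, as required. ∎

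**Remark 4.1.** Theorems 3.2 and 4.1 use only that the starting vectors form a uniformly random orthonormal basis of a fixed space. They therefore also apply when the initial cluster is not exactly multiple, but is too narrow for the initial solver to resolve, and the solver returns such a basis of it. Sending the Rayleigh quotient of $w_i$ adds no information, since it is a function of $w_i$.

## 5 Examples

We give three examples. The first realizes Assumption 2.1, the second concerns random matrices, and the third lets the processes use part of their rank.

### 5.1 The model problem on a square

In this subsection, constants may depend on $r$ and on the shape regularity of the meshes. The construction combines the transversality method of Colin de Verdière [6] with a genericity argument of the type used by Albert [1].

**Proposition 5.1.** *Let $\Omega=(0,1)^2$, $r\ge2$ and $\epsilon>0$. For every sufficiently fine initial triangulation from a shape-regular family, there is a smooth symmetric coefficient with $\|\mathcal A-I\|_{L^\infty}<\epsilon$ such that Assumption 2.1 holds for all sufficiently small $h_n$. The coefficient depends on the initial mesh. The corresponding $r$ eigenvalues of (2.1) are simple.*

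*Proof.* The integer $2\cdot5^{r-1}$ is a sum of two positive squares in exactly $r$ ordered ways. Thus $\lambda^*=2\cdot5^{r-1}\pi^2$ is an $r$-fold Dirichlet eigenvalue of $-\Delta$, say with indices $k+1,\dots,k+r$. Let $u_1,\dots,u_r$ be its product sine eigenfunctions, normalized in energy.

We may take $\epsilon$ and $h_1$ small. By the min-max principle and spectral convergence [2], the eigenvalues with these indices then stay near $\lambda^*$, and all others stay away from it. This holds on $V$ and on $V_{h_1}$, for all coefficients within $\epsilon$ of $I$.

*Step 1: an $r$-fold initial eigenvalue.* We first show that the map
$$B\mapsto\Big(\int_\Omega B\nabla u_i\cdot\nabla u_j\Big)_{i,j}$$
from smooth symmetric fields to symmetric $r\times r$ matrices is onto. Otherwise $\sum_{i,j}c_{ij}\nabla u_i\otimes\nabla u_j=0$ for some nonzero symmetric matrix $(c_{ij})$. By analyticity, this identity holds on all of $\mathbb R^2$.

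Let $\omega_i$ be the frequency vector of $u_i$ in the positive quadrant. All frequencies lie on one circle centered at the origin. A nonzero vector is a sum of two points of this circle in at most one way, up to order. The Fourier coefficient at $\omega_i+\omega_j$ is therefore a nonzero multiple of $c_{ij}(\omega_i\otimes\omega_j+\omega_j\otimes\omega_i)$. Hence every $c_{ij}$ vanishes, a contradiction.

Choose a linear right inverse $T\mapsto B(T)$ of this map. Let $a_T$ be the energy form of $I+B(T)$, and put $c_T=a_T-\lambda^*b$. Let $E_h\subset V_{h_1}$ be spanned by the discrete Laplace eigenfunctions with indices $k+1,\dots,k+r$, and let $F_h$ be its $a_0$-orthogonal complement in $V_{h_1}$. By [2], $E_h$ has an $a_0$-orthonormal basis that converges to $u_1,\dots,u_r$ in $H^1$ as $h_1\to0$.

The form $c_0$ does not couple $E_h$ and $F_h$. It is invertible on $F_h$ in the energy norm, uniformly for small $h_1$. For small $|T|$, the Schur complement $K(T)$ of $c_T$ on $E_h$ is therefore continuous in $T$. In the basis above it satisfies
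$$|K(T)-T|\le o(1)+C|T|^2\qquad(h_1\to0),$$
uniformly in $T$.

Fix a sufficiently small ball around $0$. For small $h_1$, the map $T\mapsto T-K(T)$ sends this ball into itself. Brouwer's theorem gives a $T$ with $K(T)=0$. The kernel of $c_T$ on $V_{h_1}$ then has dimension $r$. So $\lambda^*$ is an $r$-fold initial eigenvalue for $\mathcal A_0=I+B(T)$, and we may assume $\|\mathcal A_0-I\|_{L^\infty}<\epsilon$.

*Step 2: simple exact eigenvalues.* Let $\mathcal Z$ be the space of smooth symmetric fields with mean zero on each initial element. Gradients in $V_{h_1}$ are piecewise constant, so adding an element of $\mathcal Z$ does not change the initial problem. Among the coefficients in $\mathcal A_0+\mathcal Z$ at distance less than $\epsilon$ from $I$, choose one that maximizes the number of distinct values among the exact eigenvalues $\lambda_{k+1},\dots,\lambda_{k+r}$.

Suppose that one of them is multiple. By maximality, no small perturbation in $\mathcal Z$ splits it. First-order perturbation theory then gives
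$$\int_\Omega B\nabla u\cdot\nabla v=0\qquad\forall B\in\mathcal Z$$
for any two orthogonal nonzero functions $u,v$ in its eigenspace.

Thus $\nabla u\otimes\nabla v+\nabla v\otimes\nabla u$ is constant on each element. It is continuous in $\Omega$, so it is constant in $\Omega$. It vanishes at an interior extremum of $u$, and hence everywhere. So at each point $\nabla u=0$ or $\nabla v=0$.

Take $u,v$ orthonormal, and apply the same conclusion to $u+v$ and $u-v$. At each point we also have $\nabla u=\pm\nabla v$. Both gradients therefore vanish identically, which is impossible.

The exact eigenvalues are thus simple, and so are their approximations for small $h_n$. ∎

**Remark 5.1.** Symmetry can replace Step 1. On the unit cube, the eigenspace of $6\pi^2$ is an irreducible three-dimensional representation of the symmetry group. This eigenvalue stays triple on every sufficiently fine mesh that has all the symmetries of the cube. Step 2 then gives an instance of the impossible case $r=3$ of Theorem 3.1.

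### 5.2 Rayleigh quotient iteration for a random matrix

The randomness may lie in the problem instead of the starting basis. Call a Borel map $\Psi(M,x)$ *equivariant* if $\Psi(OMO^T,Ox)=\pm O\Psi(M,x)$ for all orthogonal $O$. Any fixed number of steps of Rayleigh quotient iteration is an example. Here recovery is defined with the Euclidean inner product.

**Corollary 5.1.** *Let $M$ be a random symmetric $r\times r$ matrix with orthogonally invariant law and almost surely simple spectrum. Run an equivariant method from each coordinate vector $\mathbf e_1,\dots,\mathbf e_r$. It recovers at most $\mathcal N_r$ eigenvectors on average, and it recovers all of them with probability at most $\mathcal S_r$.*

*Proof.* In law, $M=W^T\Lambda W$, where $W$ is a uniformly random orthogonal matrix independent of the diagonal matrix $\Lambda$. Then $\Psi(M,\mathbf e_i)=\pm W^T\Psi(\Lambda,W\mathbf e_i)$. Condition on $\Lambda$ and apply Lemma 2.1 to $\Phi=\Psi(\Lambda,\cdot)$. ∎

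### 5.3 Processes that know part of their rank

If $P_i$ may use $i$ and do unlimited work, it can simply compute $\bar u_i$. Independent computation of eigenvectors of tridiagonal matrices [9] also relies on assigning a specific eigenvalue to each task. The following result shows that a partial distinction between the processes is not enough.

**Proposition 5.2.** *Let Assumption 2.1 hold, with $r\ge3$ and a uniformly random starting basis. Divide the processes in advance into groups of size at least $s\ge2$, and let each group use its own map. Then the expected number of eigenfunctions that are not recovered is at least*
$$(1-1/s)^s\,r-C\sqrt r\log r\ \ge\ r/4-C\sqrt r\log r.$$

*Proof.* Let $\kappa_i$ be the coloring used by $P_i$, and put $p_{ij}=\sigma(\kappa_i^{-1}(j))$. Given $w_1,\dots,w_{i-1}$, the vector $w_i$ is uniform on the sphere of their orthogonal complement. This is a uniformly random subspace of dimension $m=r-i+1$.

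By Lemmas 3.1 and 3.2, the expected total variation distance between the conditional law of $\kappa_i(w_i)$ and $(p_{ij})_j$ is at most
$$C\sum_j\Big(\frac{p_{ij}(1+\log(1/p_{ij}))}{\sqrt m}+\frac{\sqrt{p_{ij}}}m\Big)\le C\Big(\frac{\log r}{\sqrt m}+\frac{\sqrt r}m\Big).$$
Successive maximal couplings give independent colors $J_i$ with laws $(p_{ij})_j$. Summing over $m$, we see that $J_i\ne\kappa_i(w_i)$ for at most $C\sqrt r\log r$ indices on average.

Put $t_j=\sum_ip_{ij}$. If a group of size $s'\ge s$ chooses color $j$ with probability $p$, then Bernoulli's inequality gives $(1-p)^{s'}\ge(1-s'p/s)_+^s$. Multiplying over the groups, we find that the $J_i$ miss color $j$ with probability at least $(1-t_j/s)_+^s$. This is a convex function of $t_j$, and $\sum_jt_j=r$. Hence the $J_i$ miss at least $r(1-1/s)^s$ colors on average, and the result follows. ∎

When $s$ divides $r$, the leading term is attained by giving each group its own $s$ eigenfunctions and letting its members guess blindly among them.

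## 6 Concluding remarks

We have determined how well identical, non-communicating processes can resolve an eigenvalue that is multiple on the initial mesh. They can resolve a double eigenvalue from every starting basis, but not a triple one. For large multiplicity and a uniformly random starting basis, they lose a fraction $1/e$ of the eigenpairs asymptotically, whatever correction they use.

These results concern individual eigenfunctions. They do not prevent independent processes from approximating the invariant subspace of a cluster, followed by a joint Rayleigh–Ritz step. They show that such a step, the use of the rank, or some other coordination is needed for reliability.

We have not determined $\mathcal S_3$, and we do not claim that the power of the logarithm in (4.1) is optimal.
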